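# EXACT WORST-CASE RATES OF A VISCOSITY METHOD WITH HARMONIC WEIGHTS FOR MONOTONE VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS: THE ROLE OF THE MODULUS OF CONTINUITY AND THE CONTRACTION CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial viscosity method of Hu, Wang, Tan and Wang with the weights $\beta_n=1/(n+1)$ and $\gamma_n=c\beta_n$, $0\le c<1$. These include the weights of their experiments, but lie outside their convergence theorem. Consider monotone operators with a concave modulus of continuity $\omega$, where $\omega(t)\ge Lt$ and $L$ is large enough to permit backtracking, and viscosity mappings with contraction constant $\rho$. We prove that the best residual among the first $N$ iterates has worst-case order exactly
$$\omega^*(N)^{-\arccos(\rho)/\pi}.$$
The counting function $\omega^*(N)$ has order $\log\log N$ for Hölder moduli and $\log^*N$ for a logarithmic modulus. The lower bound is attained with zero inertia. For Lipschitz pseudomonotone operators there is no uniform rate with these weights, even in $\mathbb R^3$.

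2020 *Mathematics Subject Classification.* Primary: 47H09, 47J20; Secondary: 65K15, 47B35.

*Key words and phrases.* Variational inequality, fixed point, viscosity method, modulus of continuity, lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $A:H\to H$ is an operator, and $T:H\to H$ is nonexpansive with fixed point set $F(T)$. We consider the problem of finding a point of
$$\Omega=F(T)\cap VI(C,A),\qquad VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{1}$$

For the fixed point problem alone, Moudafi [11] introduced the viscosity iteration
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tx_n,$$
where $f$ is a contraction with constant $\rho\in[0,1)$. A constant $f$ gives Halpern's iteration, and Suzuki [13] showed that convergence for general $f$ follows from this case. With suitable weights the residual is $O(1/n)$, and $\rho$ affects only the constant (see [12], and [10] for the sharp bound when $\rho=0$). Anchored extragradient methods have the same rate for monotone Lipschitz equations [14, 3]. For two nonexpansive mappings and a constant Mann weight, Leuştean and Pinto [9] obtained residuals of order $O(n^{-1/2})$.

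For problem (1), Zeng and Yao [15] inserted an extragradient step into Halpern's iteration and proved strong convergence under the proviso $\|x_{n+1}-x_n\|\to0$. Building on [6], Hu, Wang, Tan and Wang [7] proposed the following method for uniformly continuous pseudomonotone operators.

**Algorithm 1** ([7, Algorithm 3.1]). Fix $\lambda>0$, $l,\mu\in(0,1)$, $\gamma\in(0,2)$ and $x_0,x_1\in H$.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\tau_nAw_n)$, where $\tau_n$ is the largest element of $\mathcal T=\{\lambda,\lambda l,\lambda l^2,\dots\}$ for which
$$\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.\tag{2}$$

**Step 2.** Put $z_n=w_n-\gamma\eta_nd_n$, where
$$d_n=w_n-y_n-\tau_n(Aw_n-Ay_n),\qquad\eta_n=(1-\mu)\|w_n-y_n\|^2/\|d_n\|^2.$$

**Step 3.** With $\delta_n=1-\beta_n-\gamma_n$, put
$$x_{n+1}=\beta_nf(x_n)+\gamma_nx_n+\delta_nTz_n.\tag{3}$$

In [7] the method stops if $y_n=w_n$ or $Ay_n=0$. Since that test ignores $T$, we continue, with $\eta_n=0$ when $y_n=w_n$. The test is never triggered in the runs that give our lower bounds.

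The convergence theorem of [7] requires $\liminf\gamma_n>0$. The experiments there take $T=I$ and use the case $c=1/2$ of
$$\beta_n=\frac1{n+1},\qquad\gamma_n=c\beta_n,\qquad0\le c<1.\tag{4}$$
An ergodic argument shows that convergence survives under (4) (Proposition 3.2). The purpose of this paper is to determine the rate.

Let $\omega$ be a concave modulus of continuity with $\omega(t)\ge Lt$ for all $t\geq 0$, where $L>\mu/\lambda$. Define
$$N_0=2,\qquad N_{k+1}=\text{the least power of two with }\omega(N_{k+1}^{-1/2})\le L/N_k,\tag{5}$$
and let $\omega^*(N)$ be the number of indices $k$ with $N_k\le N$. Theorem 3.7 states that, for monotone operators with modulus $\omega$ and normalized data, the best residual among $N$ iterates has worst-case order
$$\omega^*(N)^{-\theta},\qquad\theta=\frac{\arccos\rho}{\pi}\in\Big(0,\frac12\Big].\tag{6}$$
Thus the contraction constant changes the exponent, and the modulus changes the scale. For a logarithmic modulus, accuracy $\varepsilon$ can require a number of iterations given by a tower of exponentials of height about $\varepsilon^{-1/\theta}$. We know of no published rate for Algorithm 1 under (4).

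The exponent comes from a sharp inequality for viscosity solutions on nested convex sets (Lemmas 3.3 and 3.4). Its closest relative is Feischl's quasi-orthogonality theorem [5], which bounds $K$ squared increments of linear Galerkin approximations by $O(K^{1-\delta})$ for some $\delta>0$. Our inequality allows nonlinear contractions and has the optimal exponent. Its proof uses a discrete form of the coercivity of fractional derivatives (compare [4]), and the extremal mapping is a Toeplitz operator with a Fisher–Hartwig symbol [2]. We also borrow the averaging idea of Baillon [1] and the use of projections onto approximate solution sets from [8].

## 2. Preliminaries

The operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. We write $N_C$ for the normal cone of $C$.

A *concave modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Then $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Every uniformly continuous operator on $H$ admits a concave modulus, to which one may add $Lt$.

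**Lemma 2.1** ([7, Lemma 2.6]). *For fixed $x$, the function $\tau\mapsto\|x-P_C(x-\tau Ax)\|$ is nondecreasing on $(0,\infty)$, and its quotient by $\tau$ is nonincreasing.*

**Lemma 2.2** ([7, Lemmas 2.7, 3.1 and 3.2, with their proofs]). *Let $A$ be uniformly continuous and pseudomonotone on $H$. Then $VI(C,A)$ is closed and convex, and the search (2) terminates. Suppose also that $A$ is sequentially weakly continuous on $C$. If $w_{n_j}\rightharpoonup z$ and $\|w_{n_j}-y_{n_j}\|\to0$, then $z\in VI(C,A)$.*

Put $g_n=w_n-z_n$. We need the estimates of [7, Lemmas 3.3 and 3.4] at points that need not be solutions.

**Lemma 2.3.** *We have $d_n/\tau_n\in Ay_n+N_C(y_n)$, $0\le\eta_n\le1/(1-\mu)$ and $\|g_n\|\le\gamma\|w_n-y_n\|\le\frac{1+\mu}{1-\mu}\|g_n\|$. For every $q\in H$,*
$$\|z_n-q\|^2\le\|w_n-q\|^2-\frac{2-\gamma}{\gamma}\|g_n\|^2+2\langle g_n,q-y_n\rangle.\tag{7}$$
*The last term is nonpositive if $A$ is pseudomonotone and $q\in VI(C,A)$.*

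*Proof.* The inclusion is the characterization of $P_C$, and it implies the last assertion. By (2), $\|d_n-(w_n-y_n)\|\le\mu\|w_n-y_n\|$. This gives the bounds on $\eta_n$ and $g_n$, and also $\langle g_n,w_n-y_n\rangle\ge\|g_n\|^2/\gamma$. Expanding $\|w_n-g_n-q\|^2$ proves (7). □

## 3. Main results

Fix $\rho\in[0,1)$, $c'\ge0$, $L>\mu/\lambda$, and a concave modulus $\omega$ with $\omega(t)\ge Lt$. By (5), $N_{k+1}\ge N_k^2$. We work under the following conditions.

**Condition 3.1.** The mapping $f$ is a $\rho$-contraction, the weights are given by (4), and $\alpha_n\in[0,1)$ satisfies $\alpha_n\|x_n-x_{n-1}\|\le c'\beta_n^2$.

**Condition 3.2.** The operator $A$ is monotone, and $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $H$.

**Condition 3.3.** There is $p\in\Omega$ with $\|x_1-p\|\le1$ and $\|f(p)-p\|\le1$.

The inertial rule in the experiments of [7] satisfies Condition 3.1 with $c'=100$. The letter $M$ denotes positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\lambda,l,\mu,\gamma,c,c',\rho,L,\omega$. Define
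$$\operatorname{res}(x)=\|x-Tx\|+\|x-P_C(x-\lambda Ax)\|,\qquad\psi_n(q)=\|Tz_n-q\|^2-\|w_n-q\|^2.$$
Each $\psi_n$ is an affine function of $q$.

**Lemma 3.1.** *Let $A$ be uniformly continuous and pseudomonotone, and assume Conditions 3.1 and 3.3. Then $\psi_n(p)\le0$, the points $x_n,w_n,y_n,z_n,Tz_n,f(x_n)$ lie within $M$ of $p$, and*
$$\|x_{n+1}-Tx_n\|+\|x_n-y_n\|\le M(\|g_n\|+\beta_n),\tag{8}$$
$$M^{-1}\|g_n\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+M\beta_n.\tag{9}$$
*If $\|q-p\|\le M$, then*
$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&(1-(1-\rho^2)\beta_n)\|x_n-q\|^2\\&+2\beta_n\langle f(q)-q,x_{n+1}-q\rangle+\delta_n\psi_n(q)+M\beta_n^2.\end{aligned}\tag{10}$$

*Proof.* By (7), $\|Tz_n-p\|\le\|z_n-p\|\le\|w_n-p\|$. Hence
$$\|x_{n+1}-p\|\le(1-(1-\rho)\beta_n)\|x_n-p\|+(1+c')\beta_n.$$
Together with Lemma 2.3, this gives boundedness and (8). Convexity of $\|\cdot\|^2$, (7) and $\delta_n\ge(1-c)/2$ give (9).

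For (10), write $x_{n+1}-q=a+b$, where $b=\beta_n(f(q)-q)$ and $a$ is a convex combination of $f(x_n)-f(q)$, $x_n-q$ and $Tz_n-q$. Then use $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and convexity. □

**Proposition 3.2.** *Let $A$ be uniformly continuous and pseudomonotone on $H$, and sequentially weakly continuous on $C$. If $\Omega\ne\emptyset$ and Condition 3.1 holds, then $x_n$ converges strongly to $p=P_\Omega f(p)$.*

*Proof.* Lemma 3.1 holds here with constants depending on the data. Put $b_n=(1-\rho^2)\beta_n$ and
$$\mathcal M_N(a_n)=\sum_{n\le N}a_nb_n\prod_{n<j\le N}(1-b_j).$$
As $N\to\infty$, the total weight tends to $1$, while each fixed weight and the last weight tend to $0$. The ratio of consecutive weights is independent of $N$ and tends to $1$ as $n\to\infty$. So $\mathcal M_N$ tends to zero on null sequences and on differences $a_n-a_{n+1}$ of bounded sequences. By (9), $\mathcal M_N(\|g_n\|)\to0$.

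Let $q$ be a weak cluster point of $\mathcal M_N(x_n)$. By (8),
$$\|x_{n+1}-Tq\|^2\le\|x_n-q\|^2+M(\|g_n\|+\beta_n).$$
Averaging gives $\limsup_N\mathcal M_N(2\langle x_n-q,q-Tq\rangle+\|q-Tq\|^2)\le0$. Hence $q=Tq$.

Let $q'$ be the projection of $q$ onto $VI(C,A)$. By Lemma 2.2 and weak compactness, for each $\varepsilon>0$ there is $M_\varepsilon$ such that
$$\langle q-q',w_n-q'\rangle\le\varepsilon+M_\varepsilon(\|g_n\|+\beta_n)\quad\text{for all }n.$$
Averaging gives $q=q'$, so $q\in\Omega$. Therefore $\limsup_N\mathcal M_N(\langle f(p)-p,x_{n+1}-p\rangle)\le0$. Iterating (10) with $q=p$ completes the proof. □

The next two lemmas produce the exponent $\theta$ of (6).

**Lemma 3.3.** *Let $f$ be a $\rho$-contraction, and let $p_1,\dots,p_K$ satisfy $\|p_j-p_k\|\le R$ and $\|p_k-f(p_k)\|\le R$. Suppose that $D(k,j):=\langle p_k-f(p_k),p_j-p_k\rangle\ge0$ whenever $k<j$. Then*
$$\sum_{k=1}^{K-1}\Big(2\theta D(k,k+1)+\frac{1-\rho}{4\pi}\|p_{k+1}-p_k\|^2\Big)\le eR^2K^{1-2\theta}.\tag{11}$$

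*Proof.* Extend $p_k$ with period $K$, and write
$$m(z)=(1-z)^{2\theta}=1-\sum_{j\ge1}c_jz^j.$$
Here $c_j\ge0$, $\sum c_j=1$ and $c_1=2\theta$. The sum $\sum_jc_j\min(j,K)$ is the coefficient of $z^{K-1}$ in $(1-z)^{2\theta-2}$. It therefore equals $\prod_{j=1}^{K-1}(1+(1-2\theta)/j)\le eK^{1-2\theta}$.

The number $D(k,k+j)$ is at least $-R^2$, and for $1\le k\le K$ it can be negative only if $k+j>K$. Hence
$$\Sigma:=\sum_{k=1}^K\sum_{j\ge1}c_jD(k,k+j)\ge2\theta\sum_{k=1}^{K-1}D(k,k+1)-eR^2K^{1-2\theta}.$$

In the complexification of $H$, write $p_k=K^{-1/2}\sum_{z^K=1}\hat p(z)z^k$. Define $\hat f$ in the same way from the sequence $f(p_k)$. Parseval's identity gives
$$\Sigma\le\sum_{z\ne1}\big(-\operatorname{Re}m\,\|\hat p\|^2+|m|\,\|\hat p\|\,\|\hat f\|\big),$$
$$\sum_z\operatorname{Re}m\,\|\hat p\|^2=\frac12\sum_{k=1}^K\sum_{j\geq1}c_j\|p_{k+j}-p_k\|^2.$$
The second identity also holds for $f(p_k)$. Consequently $\sum\operatorname{Re}m\,\|\hat f\|^2\le\rho^2\sum\operatorname{Re}m\,\|\hat p\|^2$.

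For $z=e^{is}$ with $0<s<2\pi$, we have $\operatorname{Re}m=|m|\chi$, where $\chi=\cos(\theta(s-\pi))>\rho$. If $\rho>0$, then
$$|m|\,\|\hat p\|\,\|\hat f\|\le\frac{\operatorname{Re}m}{2\rho^2}\|\hat f\|^2+\frac{\rho^2|m|}{2\chi}\|\hat p\|^2.$$
It follows that $\Sigma\le-\frac12\sum_{z\ne1}|m|(\chi-\rho)\|\hat p\|^2$. This also holds for $\rho=0$, since then $\hat f(z)=0$ for $z\ne1$.

Concavity of $\chi$ in $s$ gives $\chi-\rho\ge(1-\rho)|1-z|/\pi$, and $|m|\ge|1-z|/2$. Thus
$$\Sigma\le-\frac{1-\rho}{4\pi}\sum_{k=1}^K\|p_{k+1}-p_k\|^2,$$
which proves (11). □

**Lemma 3.4.** *For every $K\ge1$ there is an affine $\rho$-contraction $F$ on $\ell^2(\mathbb N_0)$ with $\|F(0)\|\le1/4$ and the following property. Let $P_{\ge k}$ be the projection onto the coordinates $j\ge k$. The fixed point $q$ of $P_{\ge k}F$ satisfies*
$$q_k\ge\frac1{16(k+1)}\quad\text{for all }k,\qquad q_k\ge\frac{K^{-\theta}}{16}\quad\text{for }k\le K.$$

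*Proof.* Identify $\ell^2(\mathbb N_0)$ with the functions in the Hardy space $H^2$ that have real coefficients. Put $a=1/2-\theta\in[0,1/2)$. For $z=e^{is}$, $0<s<2\pi$, let
$$b(z)=\cos(\pi a)(1-\bar z)^a(1-z)^{-a}=\cos(\pi a)e^{ia(\pi-s)}.$$
This function has real Fourier coefficients, and $|1-b|\le\sin(\pi a)=\rho$. Define
$$F(x)=u+P_{\ge0}((1-b)x),\qquad u_j=\frac1{16}\Big(K^{-1/2}\mathbf 1_{j\le2K}+\frac1{j+1}\Big).$$
Then $F$ is a $\rho$-contraction and $\|u\|\le1/4$.

The fixed point $q$ lies in $z^kH^2$, and $bq-u$ is orthogonal to $z^kH^2$. We test against $z^k(1-z)^{-a}=\sum_ja_jz^{k+j}$, which belongs to $H^2$ because $a<1/2$. The function $(1-z)^{-a}z^{-k}q$ lies in $H^1$ and has mean $q_k$. So
$$\cos(\pi a)\,q_k=\sum_{j\ge0}a_ju_{k+j}.$$
Finally, $a_0=1$, $a_j\ge0$, and $\sum_{j\le K}a_j=\prod_{j=1}^K(1+a/j)\ge(K+1)^a$. Both bounds follow. □

We next turn the numbers $q_k$, one after another, into lasting oscillations of the iterates. Put $\nu=\mu/\lambda$. Fix $L_0\in(\nu,L)$ and $b>0$ with $\nu\sqrt{1+b^{-2}}<L_0$.

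In $\mathbb R^3$, call $e_3$ *vertical*, and let $h(\xi)=(\xi_1^2+\xi_2^2)^{1/2}$ be the length of the horizontal part of $\xi$. Let $U$ be the rotation by $\pi/2$ about $e_3$. Define $J$ by $Je_3=e_1$, $Je_1=-e_3$ and $Je_2=0$. For $0<\tau\le\lambda$ set
$$t(\tau)=\frac{\gamma(1-\mu)\tau}{1+\tau^2\nu^2},\qquad\Lambda_\kappa(\tau)=I+t(\tau)\kappa J+t(\tau)\tau(1+b^2)\kappa^2J^2.\tag{12}$$
Since $\lambda\nu<1$, we have $1/M\le t'(\tau)\le M$.

**Lemma 3.5.** *Regard $\mathbb R^3$ as a subspace of $\mathbb R^5$, with orthogonal projection $\Pi$. For all small $\kappa>0$ there is a skew-symmetric $S_\kappa$ on $\mathbb R^5$ with $\|S_\kappa\|\le L_0$ such that, for $\xi\in\mathbb R^3$,*
$$\|S_\kappa^2\xi\|=\nu\|S_\kappa\xi\|\le M\kappa\|\xi\|,\qquad\Pi\big(\xi-t(\tau)(S_\kappa-\tau S_\kappa^2)\xi\big)=\Lambda_\kappa(\tau)\xi.$$
*Moreover, $\|\Lambda_\kappa(\tau)\|\le1$.*

*Proof.* Embed $\xi$ as $(\xi_3+i\xi_1,0,\xi_2)\in\mathbb C^2\times\mathbb R$, and take
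$$S_\kappa=-i\begin{pmatrix}\kappa&b\kappa\\b\kappa&a\end{pmatrix}\oplus0,$$
where $a>0$ solves $\kappa^2(1+b^2)^2+b^2(\kappa+a)^2=\nu^2(1+b^2)$. The displayed relations follow by multiplication, and $\|S_\kappa\|\to\nu\sqrt{1+b^{-2}}$ as $\kappa\to0$. The last assertion follows from
$$\|\xi-t(\tau)(S_\kappa-\tau S_\kappa^2)\xi\|^2=\|\xi\|^2-t(\tau)\tau(2-\gamma(1-\mu))\|S_\kappa\xi\|^2.\qquad\square$$

Let $m_0$ be a large power of two. Until its value is fixed in Theorem 3.7, the constants $M$ are independent of $m_0$. Let $m_{k+1}$ be the least power of two with
$$m_{k+1}\ge m_k^{3/2}\quad\text{and}\quad\omega(m_{k+1}^{-4})\le Lm_k^{-1/5}.\tag{13}$$
Put $\kappa_k=m_k^{-9/10}$ and $\sigma_k=m_{k+1}^{-5/4}$. For $n\ge m_0$, define $k(n)$ by $m_{k(n)}\le n<m_{k(n)+1}$.

Let $X=\ell^2(\mathbb N_0;\mathbb R^3)$. We call $\xi^k$ the $k$th *block* of $\xi\in X$, and write $\xi^{<k}$ for the blocks with index below $k$. Define $f_0:X\to X$ by applying the mapping $F$ of Lemma 3.4 separately to the vertical coordinates in each residue class of blocks modulo $3$. The horizontal coordinates of $f_0$ are zero. Then $f_0$ is a $\rho$-contraction and $\|f_0(0)\|\le1/2$.

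Let $\Pi_k$ be the projection onto the blocks $k,k+3,k+6,\dots$. The fixed point $q^{(k)}$ of $\Pi_kf_0$ is vertical and has norm at most $M$. Its $k$th block is $v_ke_3$, where
$$v_k\ge\frac1{16(k+1)}\quad\text{for all }k,\qquad v_k\ge\frac{K^{-\theta}}{16}\quad\text{for }k\le K.\tag{14}$$
Consider the recursion
$$\xi_1=0,\qquad\xi_{n+1}=\beta_nf_0(\xi_n)+\gamma_n\xi_n+\delta_nQ_n\xi_n,\qquad Q_n=\bigoplus_k(1-\sigma_k)U\Lambda_{\kappa_k}(\tau_n).\tag{15}$$

**Lemma 3.6.** *If $m_0$ is large enough, independently of $K$, then there are $\tau_n\in\mathcal T$ for which the solution of (15) has the following properties.*

(i) *For every $n\ge m_1$ there is $k\in\{k(n),k(n)+1\}$ with $h(\xi_n^k)\ge v_k/M$.*

(ii) *If $\tau_n<\lambda l$, then $n\ge m_0$ and, with $k=k(n)$,*
$$\tau_n\ge\lambda l\,n^{-6/5},\qquad\omega(16n^{-4})>Lm_k^{-1/5},\qquad\|\xi_n^{<k}\|\le Mm_k^{-1/4}.$$

*Proof.* For any choice of steps, $\|\xi_n\|\le M$ and $\|\xi_{n+1}^{<k}\|\le(1-m_k^{-5/4})\|\xi_n^{<k}\|+M\beta_n$. Iterating from time $\lceil n/2\rceil$ gives
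$$\|\xi_n^{<k}\|\le Mm_k^{5/4}/n.\tag{16}$$
We also have $m_k\ge m_0^{(3/2)^k}$. By (14), for fixed $a>0$ and large $m_0$, an error $Mm_{k-1}^{-a}$ is therefore an arbitrarily small fraction of $v_k$, uniformly in $k\ge1$. We use this to absorb errors below. Put $\varrho=e^{-(1-\rho)/2}$ and $\varphi=(1-\varrho)/4$.

*Choice of the steps.* Take $\tau_n=\lambda$ for $n<m_0$. An *epoch* is an interval $[m,2m)$, where $m\ge m_0$ is a power of two. For such an epoch put $k=k(m)$ and $k'=k(2m)\in\{k,k+1\}$.

Let $\tau^+$ be the largest element of $\mathcal T$ with $\tau^+\kappa_{k'}\le\lambda m^{-3/5}$. If $m<m_k^{3/2}$, then $\kappa_k<m^{-3/5}$ and $\tau^+=\lambda$, and we put $\tau^-=\lambda l$. Otherwise let $\tau^-$ be the largest element of $\mathcal T$ not exceeding $\lambda m^{-6/5}$. In both cases
$$\tau^-\le l\tau^+,\qquad\tau^-\kappa_k\le\lambda m^{-3/5},\qquad\tau^-\tau^+\kappa_k^2\le\lambda^2m^{-6/5}.$$
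Since $m_{k'}\le2m$, the angle $\vartheta=(t(\tau^+)-t(\tau^-))\kappa_{k'}$ lies between $m^{-9/10}/M$ and $Mm^{-3/5}$.

Divide the epoch into *periods* of four steps. Call the first $P=\lfloor\varphi/\vartheta\rfloor\le Mm^{9/10}$ periods *active*. In each active period use $\tau^+$ at position $r\in\{0,1,2,3\}$, and use $\tau^-$ at all other times of the epoch. Choose $r$ so that
$$|\langle\xi_m^k,U^{-r}e_2\rangle|\ge h(\xi_m^k)/\sqrt2,\qquad\langle\xi_m^{k'},U^{-r}e_1\rangle\ge0.\tag{17}$$
The parity of $r$ secures the first inequality. Replacing $r$ by $r+2$ modulo $4$ if necessary secures the second.

A step below $\lambda l$ occurs only if $m_k^{3/2}\le m<m_{k+1}$. In that case $\omega(m^{-4})>Lm_k^{-1/5}$, by the minimality in (13). Together with (16), this proves (ii).

**Claim 1.** *On a block $j\ge k$, the product of the four maps $Q_n$ of a period is $I+O(m^{-6/5})$ if the period is inactive, and $I+D_j+O(m^{-6/5})$ if it is active. The range of $D_j$ is orthogonal to $U^{-r}e_2$. With $J_s=U^{-s}JU^s$,*
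$$D_j=\vartheta\,(\kappa_j/\kappa_{k'})J_r+O(m^{-6/5})\qquad(j\ge k').$$

For a period starting at $n$, the product is $(1-\sigma_j)^4$ times the product of the maps $U^{-s}\Lambda_{\kappa_j}(\tau_{n+s})U^s$, $s=3,2,1,0$. Here $\sigma_j\le m^{-5/4}$. If all four steps equal $\tau^-$, the first-order terms cancel, because $J_{s+2}=-J_s$. Changing the step at position $r$ adds
$$D_j=U^{-r}\big(\Lambda_{\kappa_j}(\tau^+)-\Lambda_{\kappa_j}(\tau^-)\big)U^r$$
and an error $O(\tau^-\tau^+\kappa_j^2)$. The claim now follows from (12).

**Claim 2.** *If $k(2m)=j\ge1$, then $\langle\xi_m^j,e_3\rangle\ge v_j/2$.*

Fix $j$ and put $q=q^{(j)}$. On $\Pi_jX$ consider
$$\Phi_n=\beta_n\Pi_jf_0+\gamma_nI+\delta_nQ_n,$$
which has Lipschitz constant at most $1-(1-\rho)\beta_n$. The mapping $\Pi_jf_0$ depends only on blocks congruent to $j$ modulo $3$. So for $n\ge m_{j-1}$, (16) gives
$$\|\Pi_j\xi_{n+1}-\Phi_n(\Pi_j\xi_n)\|\le\beta_n\|\xi_n^{<j-2}\|\le M\beta_nm_{j-1}^{-1/6}.$$
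The left side is zero when $j\le2$.

Take any epoch with $m\ge m_{j-1}$ and $k(2m)\le j$. In it, $\|Q_nq-q\|\le Mm^{-3/5}$. At points within $Mm^{-3/5}$ of $q$, the maps $\Phi_n$ and $Q_n$ therefore differ by $O(m^{-8/5})$. By Claim 1, the composition of the four maps $\Phi_n$ of a period moves $q$ by at most $Mm^{-6/5}$, plus $\vartheta(v_j+M\kappa_{j+3}/\kappa_j)$ if the period is active.

Now $\kappa_{j+3}/\kappa_j\le1/m_j$, and the sum of $\beta_n$ over an epoch is at least $1/2$. Hence $\Delta_m=\|\Pi_j\xi_m-q\|$ satisfies
$$\Delta_{2m}\le\varrho\Delta_m+\varphi v_j+Mm_{j-1}^{-1/6}.$$
If $k(2m)=j$, then $m/m_{j-1}\ge m_{j-1}^{1/2}/2$. Iterating from $m_{j-1}$ gives
$$\Delta_m\le v_j/4+Mm_{j-1}^{-(1-\rho)/6}\le v_j/2,$$
which proves the claim.

**Claim 3.** *If $k'\ge1$, then $h(\xi_n^{k'})\ge\varphi v_{k'}/200$ for $m+4P\le n\le2m$.*

We work in block $k'$ and omit its index. Write $\xi_{n+1}=Q_n\xi_n+b_n$, so that $\|b_n\|\le M/m$. By Claim 1, each active period applies the rotation $\exp(\vartheta J_r)$, up to an error $O(1/m)$. Therefore
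$$\xi_{m+4P}=\exp(\varphi J_r)\xi_m+O(m^{-1/10}).$$
By (17) and Claim 2, the component of this vector along $U^{-r}e_1$ is at least $\frac12v_{k'}\sin\varphi-Mm^{-1/10}\ge\varphi v_{k'}/3$.

On this block $\|Q_n-U\|\le Mm^{-3/5}$, and $f_0$ is vertical. Thus $h(\xi_n)$ varies by $O(m^{-3/5})$ within a period, and $h(b_n)\le3h(\xi_n)/m+Mm^{-8/5}$. For an inactive period starting at $n$, Claim 1 gives
$$\xi_{n+4}=\xi_n+\sum_{s=0}^3U^{3-s}b_{n+s}+O(m^{-6/5}).$$
Hence $h(\xi_{n+4})\ge(1-12/m)h(\xi_n)-Mm^{-6/5}$. There are at most $m/4$ such periods. So $h(\xi_n)\ge e^{-4}\varphi v_{k'}/3-Mm^{-1/5}$ up to time $2m$, and the claim follows.

**Claim 4.** *If $m\ge m_1$, then $h(\xi_n^k)\ge\varphi v_k/400$ for $m\le n\le m+4P$.*

Claim 3, applied to the preceding epoch, gives $h(\xi_m^k)\ge\varphi v_k/200$. By Claim 1, an active period changes the component of block $k$ along $U^{-r}e_2$ by $O(1/m)$. The total change is $O(m^{-1/10})$.

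Inside a period, follow the component along $U^{s-r}e_2$ at position $s$. A step $\tau^-$ changes it by $O(m^{-3/5})$. The step $\tau^+$ occurs at $s=r$, and $\Lambda_{\kappa_k}(\tau^+)$ preserves the $e_2$-coordinate, so this step changes it by $O(1/m)$. The claim follows from (17).

Claims 3 and 4 prove (i). □

**Theorem 3.7.** *Let $\rho\in[0,1)$ and $\theta=\arccos(\rho)/\pi$. Let $\omega$ be a concave modulus with $\omega(t)\ge Lt$, where $L>\mu/\lambda$. There is $M$ such that the following hold for every $N\ge2$.*

(a) *Every run of Algorithm 1 under Conditions 3.1–3.3 satisfies*
$$\min_{1\le n\le N}\operatorname{res}(x_n)\le M\,\omega^*(N)^{-\theta}.$$

(b) *Some run under Conditions 3.1–3.3 satisfies*
$$\min_{1\le n\le N}\|x_n-Tx_n\|\ge M^{-1}\omega^*(N)^{-\theta}.$$
*In this run $H$ is separable, $C=H$, $\alpha_n=0$, $f$ is affine, and $A$ is sequentially weakly continuous.*

*Proof.* Let $\mathbb E_k$ denote the mean over $N_k\le n<N_{k+1}$ with weights proportional to $\beta_n$. The sum of these $\beta_n$ is at least $\frac12\log_2(N_{k+1}/N_k)\ge2^{k-1}$. Summation by parts gives
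$$|\mathbb E_k(a_n-a_{n+1})|\le M\sup_n|a_n|/N_k.\tag{18}$$
Put $\bar x_k=\mathbb E_kx_n$ and $\varepsilon_n=\omega(\|g_n\|+\beta_n)$.

**Claim 1.** *For $n,k\ge1$,*
$$\|d_n\|/\tau_n+\|x_n-P_C(x_n-\lambda Ax_n)\|\le M\varepsilon_n,\qquad\mathbb E_k\varepsilon_n\le M/N_{k-1}.\tag{19}$$

If $\tau_n<\lambda$, then the step $\tau_n/l$ was rejected. Let $y'$ be its trial point. Lemma 2.1 gives
$$\mu\|w_n-y_n\|\le\mu\|w_n-y'\|<\frac{\tau_n}{l}\omega(\|w_n-y'\|)\le\frac{\tau_n}l\omega(\|w_n-y_n\|/l).$$
Hence $\|w_n-y_n\|/\tau_n\le M\varepsilon_n$. The same holds if $\tau_n=\lambda$, because $\omega(t)\ge Lt$. Now (2), Lemma 2.1 and $\|w_n-x_n\|\le M\beta_n$ give the first estimate.

By (9), $\sum_{m\le n<2m}\|g_n\|^2\le M$ for every $m$. The Cauchy–Schwarz and Jensen inequalities give
$$\sum_{m\le n<2m}\beta_n\varepsilon_n\le M\omega(m^{-1/2}).$$
The second estimate follows from (5).

**Claim 2.** *There is a constant $M_1$ such that, for $k\ge1$,*
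$$\bar x_k\in\Omega_k:=\{q:\|q-p\|\le M_1,\ \psi_n(q)\le M_1/N_{k-1}\text{ for all }n\}.$$

Since $A+N_C$ is monotone, for all $n$ and $j$ we have
$$\langle g_n,y_j-y_n\rangle\le\gamma\eta_n\tau_n\langle d_j/\tau_j,y_j-y_n\rangle\le M\varepsilon_j.$$
By (7) and (8), it follows that
$$\|Tz_n-x_{j+1}\|^2\le\|z_n-x_j\|^2+M\varepsilon_j\le\|w_n-x_j\|^2+M\varepsilon_j.$$
Thus $\psi_n(x_j)\le\|Tz_n-x_j\|^2-\|Tz_n-x_{j+1}\|^2+M\varepsilon_j$. Average over $j$, and use (18), (19) and the fact that $\psi_n$ is affine.

**Claim 3.** *Assertion (a) holds.*

The sets $\Omega_k$ are closed, convex and decreasing, and they contain $p$. Let $p_k$ be the fixed point of $P_{\Omega_k}f$, and put $b_k=p_k-f(p_k)$. Then $\langle b_k,q-p_k\rangle\ge0$ for $q\in\Omega_k$. So Lemma 3.3 applies, and the nonnegative numbers $E_k=D(k,k+1)+\|p_{k+1}-p_k\|^2$ satisfy
$$\sum_{k=1}^KE_k\le MK^{1-2\theta}\qquad(K\ge1).\tag{20}$$

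Take $q=p_{k+2}$ and $V_k=\mathbb E_k\|x_n-q\|^2$. We have $\psi_n(q)\le M_1/N_{k+1}$ for all $n$. Summing (10) over $N_k\le n<N_{k+1}$ and using (18), we obtain
$$(1-\rho^2)V_k\le2\langle b_{k+2},q-\bar x_k\rangle+M2^{-k}.$$
Since $\bar x_k\in\Omega_k$ and $\|q-\bar x_k\|^2\le V_k$,
$$\langle b_{k+2},q-\bar x_k\rangle\le2\|p_{k+2}-p_k\|\sqrt{V_k}+D(k,k+2).$$
Moreover,
$$D(k,k+2)=D(k,k+1)+D(k+1,k+2)+\langle b_k-b_{k+1},p_{k+2}-p_{k+1}\rangle\le E_k+E_{k+1}.$$
Therefore $V_k\le M(E_k+E_{k+1}+2^{-k})$.

By (8) and (19), $\operatorname{res}(x_n)\le\|x_n-q\|+\|x_{n+1}-q\|+M\varepsilon_n$. Hence $\mathbb E_k\operatorname{res}(x_n)\le2\sqrt{V_k}+M2^{-k}$, and (20) gives
$$K\min_{n<N_{K+1}}\operatorname{res}(x_n)^2\le MK^{1-2\theta}.$$
If $\omega^*(N)\ge3$, take $K=\omega^*(N)-2$. Otherwise use $\operatorname{res}(x_1)\le M$. This proves (a).

**Claim 4.** *For every $K$, the recursion (15) with the steps of Lemma 3.6 is realized, for $n\le N$, by a run of the kind described in (b).*

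Let $H=C=\mathbb R\oplus\ell^2(\mathbb N;\mathbb C)\oplus\ell^2(\mathbb N_0;\mathbb R^5)$, regarded as a real Hilbert space, with elements $(a,s,\xi)$. The first coordinate will record the time, and the second will control the line search.

Put $a_1=1/2$ and $a_{n+1}=\beta_n(1/2+ca_n)$. By induction,
$$\frac1{2n}\le a_n\le\frac1n,\qquad a_n-a_{n+1}\ge\frac{1-c}{4n^2}.\tag{21}$$
Let $s_n$ be $\epsilon n^{-2}$ times the $n$th unit vector of $\ell^2(\mathbb N;\mathbb C)$. Put $G(a_n)=(s_{n+1}-\gamma_ns_n)/\delta_n$. Extend $G$ linearly between consecutive $a_n$, by zero on $(-\infty,0]$, and as a constant on $[a_1,\infty)$. By (21), $G$ is $1$-Lipschitz if $\epsilon\in(0,1/2]$ is small enough, depending only on $c$. Define
$$T(a,s,\xi)=\big(0,\,G(a),\,((1-\sigma_k)U\Pi\xi^k)_k\big),\qquad f(a,s,\xi)=\big(\tfrac12,\,0,\,f_0((\Pi\xi^k)_k)\big).$$
Then $T$ is nonexpansive, $T0=0$, and $f$ is an affine $\rho$-contraction with $\|f(0)\|\le1$.

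Let $S=0\oplus i\nu I\oplus\bigoplus_kS_{\kappa_k}$. This operator is skew-adjoint and $\|S\|\le L_0$. With $\tau_n$ from Lemma 3.6, consider the closed convex set
$$Z=\{(a,s,\xi):|\operatorname{Im}s(n)|\le\tau_n\nu\epsilon n^{-2}\text{ for }n\le N\}.$$
Let $\Gamma(x)=\omega(\|x\|)x/\|x\|$, with $\Gamma(0)=0$, and define
$$Wx=\tfrac13(1-L_0/L)\,\Gamma(x-P_Zx),\qquad A=S+W.$$

The operator $W$ is a positive multiple of the gradient of the convex function $x\mapsto\int_0^{\operatorname{dist}(x,Z)}\omega$. So $A$ is monotone. For $\|x\|\ge\|y\|>0$ and $d=\|x-y\|$, concavity gives
$$\|\Gamma(x)-\Gamma(y)\|\le\omega(d)+\omega(\|y\|)\min\{2,d/\|y\|\}\le3\omega(d).$$
Since $I-P_Z$ is nonexpansive and $L_0d\le(L_0/L)\omega(d)$, Condition 3.2 holds. The operator $W$ depends on finitely many coordinates, so $A$ is sequentially weakly continuous. Condition 3.3 holds with $p=0$ and $x_1=(a_1,s_1,0)$.

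Take $\alpha_n=0$, and suppose that $x_n=(a_n,s_n,\xi_n)$ for some $n\le N$. Then $x_n\in Z$, $Ax_n=Sx_n\ne0$, and $\|S^2x_n\|=\nu\|Sx_n\|$. The trial point $y=x_n-\tau Sx_n$ satisfies
$$\operatorname{dist}(y,Z)=(\tau-\tau_n)_+\,\nu\epsilon n^{-2}.$$
We have $Ax_n-Ay=\tau S^2x_n-Wy$. These two terms are orthogonal, since $Wy$ points in the imaginary direction of the coordinate $s(n)$, where $S^2x_n$ is real. The test (2) therefore reads
$$\|Wy\|^2\le(\lambda^2-\tau^2)\nu^2\|Sx_n\|^2.\tag{22}$$

It holds at $\tau=\tau_n$. Let $\tau\in\mathcal T$ be larger. If $\tau=\lambda$, then (22) fails because $Wy\ne0$. Otherwise $\tau_n<\lambda l$, and Lemma 3.6(ii) applies with $k=k(n)$. For large $m_0$ it gives $\operatorname{dist}(y,Z)\ge n^{-16/5}/M\ge16n^{-4}$, and so
$$\|Wy\|\ge m_k^{-1/5}/M,\qquad\|Sx_n\|\le M(n^{-2}+\kappa_k+\|\xi_n^{<k}\|)\le Mm_k^{-1/4}.$$
Thus (22) fails again if $m_0$ is large enough. We now fix such an $m_0$, independently of $K$ and $N$.

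The line search therefore returns $\tau_n$. Since $y_n\in Z$, we get $d_n=\tau_n(S-\tau_nS^2)x_n$ and $\eta_n=(1-\mu)/(1+\tau_n^2\nu^2)$. Hence
$$z_n=x_n-t(\tau_n)(S-\tau_nS^2)x_n.$$
By Lemma 3.5 and (3), $x_{n+1}=(a_{n+1},s_{n+1},\xi_{n+1})$. The claim follows by induction.

**Claim 5.** *Assertion (b) holds.*

Suppose that $m_k\ge N_j$. Then $m_{k+4}\ge N_j^5$, so (13) gives $\omega(m_{k+5}^{-4})\le L/N_j$. By (5), $N_{j+1}\le m_{k+5}^8\le m_{k+11}$. It follows that $m_{11j}\ge N_j$ for all $j$.

Take $K=11\omega^*(N)$ in Claim 4, so that $N<m_K$. The horizontal parts of $\xi$ and $U\xi$ are orthogonal, and hence $\|x_n-Tx_n\|\ge h(\xi_n^k)$ for every $k$. For $m_1\le n\le N$, Lemma 3.6(i) and (14) give
$$\|x_n-Tx_n\|\ge K^{-\theta}/M.$$
For the remaining $n\le N$, we have $\|x_n-Tx_n\|\ge a_n\ge1/(2m_1)$. This proves (b). □

**Remark 3.8.** Keep $\beta_n=1/(n+1)$, but let $0<\liminf\gamma_n\le\limsup\gamma_n<1$, as in [7]. Summing Claim 2 in the proof of [7, Theorem 3.5] over $N/2\le n\le N$ gives $\min_{n\le N}\|x_n-Tx_n\|=O(N^{-1/2})$ for every $\omega$ and $\rho$. Theorem 3.7 thus measures what is lost when that hypothesis is replaced by (4).

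**Remark 3.9.** The lower bound concerns Algorithm 1, rather than all methods for (1), and the instance depends on $N$. It uses the admissible choice $\alpha_n=0$; we do not claim it for every inertial rule. The restriction $L>\mu/\lambda$ is needed only in (b). An operator with Lipschitz constant at most $\mu/\lambda$ never causes backtracking.

## 4. Examples

The first two examples evaluate Theorem 3.7 for large $N$. The third shows that its upper bound needs monotonicity.

**Example 4.1.** Let $\omega(t)=Lt$, or $\omega(t)=Lt+t^a$ with $0<a<1$. Then $N_k^2\le N_{k+1}\le N_k^M$, so the worst-case residual has order
$$(\log\log N)^{-\arccos(\rho)/\pi}.$$
The exponent is $1/2$ for a constant anchor and $1/3$ for $\rho=1/2$, and it tends to $0$ as $\rho\to1$. The Hölder exponent affects only the constants.

**Example 4.2.** Let $\omega(t)$ be comparable to $1/\log(1/t)$ near zero. Then $\log N_{k+1}$ is comparable to $N_k$. Hence $\omega^*(N)$ is comparable to $\log^*N$, the number of logarithms needed to bring $N$ below $1$. The worst-case residual has order
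$$(\log^*N)^{-\arccos(\rho)/\pi}.$$

**Example 4.3.** *Assume (4), and let $L'>0$. There is $c_*>0$ with the following property. For every $N$ there are an $L'$-Lipschitz pseudomonotone operator on $C=H=\mathbb R^3$, a linear nonexpansive $T$, a constant $f$ and a point $x_1$ satisfying Condition 3.3, such that the run with $\alpha_n=0$ has $\|x_n-Tx_n\|\ge c_*$ for all $n\le N$.*

*Proof.* We may assume $L'\le\mu/\lambda$, so that $\tau_n=\lambda$. Write $H=\mathbb C\times\mathbb R$, and put $T(\xi,a)=(\bar\xi,0)$ and $f\equiv x_1=(1,B/2)$. The constant $B$ and an integer $m\ge8$ will be chosen below.

Let $\phi_n=\beta_n/(4\lambda)$ for even $n\ge m$, and $\phi_n=0$ otherwise. Define $\xi_1=1$ and
$$\xi_{n+1}=\beta_n+\gamma_n\xi_n+\delta_n\overline{\chi_n\xi_n},\qquad\chi_n=1+\gamma(1-\mu)\frac{i\lambda\phi_n}{1-i\lambda\phi_n}.$$
Put $\zeta_n=\xi_n$ for even $n$, and $\zeta_n=\bar\xi_n$ for odd $n$. Then $\zeta_{n+1}=\beta_n+\gamma_n\bar\zeta_n+\delta_n\chi_n\zeta_n$. Since $|\chi_n|\le1$ and $|\chi_n-1|\le\beta_n/2$, induction gives $|\zeta_n|\le1$ and $|\zeta_n-1|\le1/2$. Also $\operatorname{Im}\zeta_m=0$, and for $n\ge m$,
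$$\operatorname{Im}\zeta_{n+1}\ge(1-4\beta_n)\operatorname{Im}\zeta_n+\phi_n/M\ge0.$$
Iterating from $\lceil n/2\rceil$ gives $\operatorname{Im}\zeta_n\ge c_1$ for $n\ge2m$, where $c_1>0$ is independent of $m$.

With $a_n$ as in (21), put
$$E_n=\{(\xi_n,Ba_n),\ ((1+i\lambda\phi_n)\xi_n,Ba_n)\}.$$
Let $L_1=L'/8$. We choose $m$ and then $B$ so that $\sup_n\phi_n\le L_1$ and
$$|\phi_j-\phi_n|\le L_1\operatorname{dist}(E_j,E_n)\qquad(j<n).$$
If $j\ge2m$ and the parities differ, the imaginary parts have opposite signs, and the distance is at least $c_1$ for large $m$. So a large $m$ suffices in this case. If $j<2m$, or the parities agree, (21) shows that a large $B$ suffices.

The function $\phi(x)=\sup_n(\phi_n-L_1\operatorname{dist}(x,E_n))_+$ is $L_1$-Lipschitz. It equals $\phi_n$ on $E_n$ and vanishes for $|\xi|\ge3$. Hence
$$A_\epsilon(\xi,a)=(\epsilon+\phi(\xi,a))\,(-i\xi,0)$$
is $L'$-Lipschitz for $0\le\epsilon\le L'/2$. For $\epsilon>0$ it is a positive function times a monotone operator, and so it is pseudomonotone.

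For $\epsilon=0$, Algorithm 1 produces $x_n=(\xi_n,Ba_n)$. Thus $\|x_n-Tx_n\|\ge\min\{2c_1,B/(4m)\}$ for all $n$. One iteration is jointly continuous in $(x,\epsilon)$. At zeros of $A_\epsilon$ this follows from $\|g_n\|\le\gamma\lambda\|A_\epsilon x_n\|$. For small $\epsilon>0$, half of the lower bound therefore persists up to time $N$.

Finally, put $R=\|x_1\|$, and replace $x_1$, $f$ and $A_\epsilon$ by $x_1/R$, $f/R$ and $A_\epsilon(R\,\cdot)/R$. This gives Condition 3.3 with $p=0$, and divides all iterates by a constant independent of $N$. □

**Remark 4.4.** Every run in Example 4.3 converges strongly, by Proposition 3.2. So the conclusion of [7, Theorem 3.5] extends to Condition 3.1 on the whole operator class of that paper, but it cannot be supplemented there by any uniform rate.
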